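# A MULTIPLIER RULE FOR CONVEX SET OPTIMIZATION AND THE EXACT NUMBER OF LINEAR MULTIPLIERS IT NEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex set optimization problems under Kuroiwa's lower set relation, at solutions whose value has a weakly minimal point. The multiplier rule of Hernández and Rodríguez-Marín requires this value to have a least element. We work with suprema of finitely many of their linear Lagrangians. For a polyhedral constraint cone in $\mathbb R^m$ and a constraint map with cone-compact values, a weakly $l$-minimal solution admits such multipliers if and only if a calmness condition holds, and then $m+1$ of them suffice. Under Slater's condition this covers every value which is bounded below. It also covers $l$-minimal solutions with a cone-closed value. Finally, for each optimal value and each closed, pointed, solid constraint cone, we determine the least number of multipliers that serves all convex problems with cone-compact constraint values and a Slater point. This number is $1$, $m+1$ or $\infty$.

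**Key words:** *set optimization, Lagrange multipliers, duality theory, polyhedral cones*

**Mathematics Subject Classification:** *90C29, 90C46, 49N15*

---

## 1 Introduction

In many decision models the outcome of a decision is a set of vectors. This leads to the problem

$$\text{Minimize } F(x)\quad\text{subject to}\quad x\in X,\quad G(x)\cap -C\neq\emptyset,$$

where $F$ and $G$ are set-valued maps into spaces $Y$ and $Z$ ordered by convex cones $K$ and $C$. The vector criterion looks for efficient points of the union of the feasible values of $F$. The set criterion of Kuroiwa [12], which we follow, compares the values themselves.

For the set criterion, Hernández and Rodríguez-Marín [9] introduced the Lagrangian $F(x)+(h\circ G)(x)$, where $h$ is a positive linear operator. Their multiplier rule [9, Theorem 4.2] applies to convex problems with a Slater point. It states that a weakly $l$-minimal solution $x_0$ is weakly $l$-minimal for one of these Lagrangians, provided that

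$$F(x_0)\subset y_0+K\quad\text{for some } y_0\in F(x_0).\tag{1.1}$$

In [10], condition (1.1) is replaced by $K$-boundedness, the existence of a weakly minimal point and an attainment condition on separating functionals. Lalitha and Dhingra [13] keep (1.1), and treat approximate solutions under weaker convexity. Schrage [18] showed that the hypotheses of [10] and [13] force $x_0$ to be a solution for the vector criterion, and derived both rules from a version of Corley's theorem [3]. Other duality theories use infima in a lattice of sets [7], or convex processes and the vector criterion [6]. They concern different solution concepts.

Production theory shows what is at stake. Let $F(x)$ be the set of input bundles from which a plant of design $x$ can produce a given output. Condition (1.1) describes a technology with fixed proportions, in which no input can replace another. A Cobb–Douglas technology gives a set such as $\{y\in\mathbb R^2_+ : y_1y_2\ge 1\}$. At this value, a convex problem with two variables, one constraint and a Slater point may have no linear multiplier, although a pair of multipliers works (Example 3.4).

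Our purpose is to obtain a multiplier rule for such values and to find out how many multipliers it needs. Throughout, the problem is convex and $F(x_0)$ has a weakly minimal point.

Suppose that $C\subset\mathbb R^m$ is polyhedral and $G$ has $C$-compact values. Theorem 4.3 says that finitely many multipliers exist exactly when the problem is calm, and that $m+1$ are then enough. If $F(x_0)+K$ is closed, the rule also preserves $l$-minimality.

Theorem 5.3 gives the least number of multipliers that serves all weakly $l$-minimal solutions with value $A$, over all convex problems with a Slater point and $C$-compact constraint values:

| The value $A$ is | $C$ polyhedral in $\mathbb R^m$ | $C$ not polyhedral |
|---|---|---|
| tight | $1$ | $1$ |
| hyperbolic, but not tight | $m+1$ | $\infty$ |
| not hyperbolic | $\infty$ | $\infty$ |

The two properties are defined in Section 2. Sets satisfying (1.1), $K$-compact sets and polyhedra are tight, and every $K$-bounded set is hyperbolic. The first row needs no compactness assumption on $G$, so it contains [9, Theorem 4.2]. The lower bounds hold against positive operators of any rank. The same table is valid for $l$-minimal solutions with $A+K$ closed, when "tight" is replaced by "$A+K$ is a half-space".

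Some of our tools are well known. Measuring an improvement along an interior direction of $K$ is the scalarization of [11]. The link between calmness and multipliers comes from exact penalization [2], and the classical penalty $\rho\max\{0,z_1,\dots,z_m\}$ for $C=\mathbb R^m_+$ is already a maximum of $m+1$ linear functions. Lemma 4.2 adapts facial reduction [1] and lexicographic separation [15].

Section 2 fixes the notation and introduces the two classes of values. Section 3 defines the Lagrangian and relates its multipliers to duality. The multiplier rules are proved in Section 4, and Section 5 shows that their orders cannot be lowered.

## 2 Notations

Let $Y$ and $Z$ be nonzero real separated topological linear spaces, and let $K\subset Y$ and $C\subset Z$ be closed, pointed, solid convex cones. Their positive dual cones are $K^+$ and $C^+$. We call $C$ *polyhedral* if $Z$ is finite dimensional and $C$ is finitely generated. Finite dimensional spaces carry a Euclidean norm.

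We fix $e\in\operatorname{int}K$ and put $W=\{\varphi\in K^+:\varphi(e)=1\}$. For each $y\in Y$ there is $\rho>0$ with $\rho e\pm y\in K$, so $\sup_{\varphi\in W}|\varphi(y)|<\infty$. For a nonempty set $A\subset Y$ we write

$$\sigma_A(\varphi)=\inf_{a\in A}\varphi(a),\qquad D(A)=\{\varphi\in W:\sigma_A(\varphi)>-\infty\}.$$

Note that $A+\operatorname{int}K=\bigcup_{\varepsilon>0}(A+\varepsilon e+K)$. Separating a point from an open convex set gives the following fact.

**(S)** If $B+K$ is convex and $y\notin B+\operatorname{int}K$, there is $\varphi\in W$ with $\varphi(y)\le\sigma_B(\varphi)$. If $y\notin\operatorname{cl}(B+K)$, the inequality can be made strict.

The second assertion follows by applying the first to $y+\varepsilon e$.

For nonempty sets $A,B\subset Y$, the set relations are

$$B\le^l A\iff A\subset B+K,\qquad B\ll^l A\iff A\subset B+\operatorname{int}K.$$

We write $A\sim^l B$ if $A+K=B+K$. A chain of these relations which contains one strict link is strict.

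A member $A$ of a family of sets is *$l$-minimal* if $B\le^l A$ implies $A\le^l B$ for every member $B$. It is *weakly $l$-minimal* if the same holds with $\ll^l$. The maximal notions are symmetric. Every $l$-minimal member is weakly $l$-minimal [9, Section 2].

The set of weakly minimal points of $A$ is $\operatorname{WMin}A=A\setminus(A+\operatorname{int}K)$.

**Remark 2.1.** If $B\ll^l A\ll^l B$, then $\operatorname{WMin}A=\emptyset$. Hence, when $\operatorname{WMin}A\ne\emptyset$, the set $A$ is weakly $l$-minimal in a family if and only if no member $B$ satisfies $B\ll^l A$.

Moreover, $\operatorname{WMin}A=\emptyset$ exactly when $A+K$ is open. Since $Y$ is connected, $\operatorname{WMin}A\neq\emptyset$ whenever $A+K$ is closed and different from $Y$.

We call $A$ *admissible* if $A+K$ is convex and $\operatorname{WMin}A\ne\emptyset$. In this case $D(A)\neq\emptyset$, by (S).

A set $A$ is *$K$-bounded* if $A\subset y+K$ for some $y$. It is *$K$-compact* [14] if each cover of $A$ by sets $U+K$, with $U$ open, has a finite subcover. Compact sets are $K$-compact. A continuous $K$-increasing real function $p$ attains its infimum on a $K$-compact set, since otherwise the sets $\{p>\alpha\}$, with $\alpha$ above the infimum, form a cover without a finite subcover.

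**Definition 2.2.** An admissible set $A$ is

(i) *hyperbolic* if $\sigma_A$ is bounded below on $D(A)$;

(ii) *tight* if for every sequence $(\varphi_n)$ in $D(A)$ there is $a\in A$ such that
$$\liminf_{n\to\infty}\big(\varphi_n(a)-\sigma_A(\varphi_n)\big)=0.$$

A change of $e$ rescales the elements of $W$ by factors bounded away from $0$ and $\infty$, so neither property depends on $e$. The first name is borrowed from finite dimensional convexity, where it denotes convex sets contained in the sum of a compact set and their recession cone; see [5].

**Lemma 2.3.** *Let $A$ be admissible.*

(i) *If $A$ is $K$-bounded or tight, then it is hyperbolic.*

(ii) *If $A+K=S+P$, where $S$ is $K$-compact and $P$ is a convex cone containing $0$, then $A$ is tight.*

(iii) *If $A$ is tight, $B+K$ is convex and $B\ll^l A$, then $A-\varepsilon e\subset B+K$ for some $\varepsilon>0$.*

(iv) *If $A$ is hyperbolic and $y\in Y$, then $A+te\subset\frac12A+\frac12y+K$ for some $t\in\mathbb R$.*

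*Proof.* (i) If $A\subset y+K$, then $\sigma_A(\varphi)\ge\varphi(y)$ on $W$, so $A$ is hyperbolic. If $A$ is not hyperbolic, take $\varphi_n\in D(A)$ with $\sigma_A(\varphi_n)\to-\infty$. Then $\varphi_n(a)-\sigma_A(\varphi_n)\to\infty$ for each $a\in A$, so $A$ is not tight.

(ii) Each $\varphi\in D(A)$ is nonnegative on $P$, and therefore $\sigma_A(\varphi)=\sigma_S(\varphi)$. Suppose that a sequence $(\varphi_n)$ violates tightness. The sets
$$U_k=\Big\{y:\inf_{n\ge k}\big(\varphi_n(y)-\sigma_A(\varphi_n)\big)>1/k\Big\}$$
increase with $k$ and satisfy $U_k=U_k+K=U_k+\operatorname{int}K$. They are thus open, and they cover $A+K\supset S$. Hence $S\subset U_k$ for some $k$. This gives $\sigma_S(\varphi_k)\ge\sigma_A(\varphi_k)+1/k$, which is impossible.

(iii) Otherwise there are $a_n\in A$ with $a_n-e/n\notin B+K$. By (S), there are $\varphi_n\in W$ with $\varphi_n(a_n)-1/n\le\sigma_B(\varphi_n)$. Since $\sigma_B\le\sigma_A$ on $W$, we have $\varphi_n\in D(A)$. Given $a\in A$, choose $\theta>0$ with $a-\theta e\in B+K$. Then
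$$\varphi_n(a)-\theta\ge\sigma_B(\varphi_n)\ge\sigma_A(\varphi_n)-1/n\quad\text{for all } n,$$
which contradicts tightness.

(iv) Take $t>\frac12\big(\sup_{\varphi\in W}\varphi(y)-\inf_{D(A)}\sigma_A\big)$. If the inclusion fails at $a\in A$, then (S) gives $\varphi\in W$ with
$$\varphi(a)+t\le\tfrac12\sigma_A(\varphi)+\tfrac12\varphi(y).$$
So $\varphi\in D(A)$ and $t\le\frac12(\varphi(y)-\sigma_A(\varphi))$, contrary to the choice of $t$. □

For compact and for cone sequentially compact sets, (iii) is known without convexity; see [4, Proposition 2.2] and [8, Lemma 2.3].

## 3 Duality with Several Multipliers

Let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. We consider the problem

$$(SOP)\qquad\begin{cases}\text{Minimize } F(x)\\ \text{subject to } x\in\Omega=\{x\in X:G(x)\cap-C\ne\emptyset\}.\end{cases}$$

A point $x_0\in\Omega$ is a (weakly) $l$-minimal solution if $F(x_0)$ is (weakly) $l$-minimal in $\{F(x):x\in\Omega\}$.

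The problem is *convex* if $X$ is a convex subset of a linear space and, for $x,x'\in X$ and $\lambda\in(0,1)$,
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K,$$
and the same holds for $G$ and $C$. This is the convexity assumed in [9]. It implies that each $F(x)+K$ is convex. A *Slater point* is a point $x\in X$ with $G(x)\cap-\operatorname{int}C\ne\emptyset$.

Let $\mathcal L_+$ be the set of continuous linear maps from $Z$ to $Y$ which send $C$ into $K$. For $h=(h_1,\dots,h_r)\in\mathcal L_+^r$ we define

$$L(x,h)=\bigcup_{z\in G(x)}\ \bigcap_{j=1}^r\big(F(x)+h_j(z)+K\big).\tag{3.1}$$

These sets are nonempty because $K$ is solid. The intersection is the supremum, with respect to $\le^l$, of the sets $F(x)+h_j(z)$. For $r=1$, (3.1) is the Lagrangian of [9] with $K$ added, which changes no comparison between its values.

If $h_j=\psi_j(\cdot)e$ with $\psi_j\in C^+$, then

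$$L(x,h)=F(x)+p(G(x))\,e+K,\qquad\text{where } p=\max_j\psi_j.\tag{3.2}$$

**Definition 3.1.** Let $x_0\in\Omega$. A tuple $h\in\mathcal L_+^r$ is a *weak multiplier of order $r$* at $x_0$ if $L(x_0,h)\sim^lF(x_0)$ and $L(x_0,h)$ is weakly $l$-minimal in $\{L(x,h):x\in X\}$. It is a *multiplier of order $r$* if, in addition, $L(x_0,h)$ is $l$-minimal in this family.

Repeating a component of $h$ raises the order without changing $L$.

As in [9], we call $(x,h)$ a *feasible pair* if $L(x,h)$ is weakly $l$-minimal in $\{L(x',h):x'\in X\}$. The dual problem $(SOP^*_r)$ asks for the weakly $l$-maximal sets among the values $L(x,h)$ of feasible pairs with $h\in\mathcal L_+^r$. The next two results extend the arguments of [9, Section 3] to tuples.

**Lemma 3.2 (Weak Duality).** *If $x\in\Omega$ and $h\in\mathcal L_+^r$, then $L(x,h)\le^lF(x)$.*

*Proof.* For $z\in G(x)\cap-C$ we have $h_j(z)\in-K$. So $F(x)\subset F(x)+h_j(z)+K$ for every $j$. □

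**Theorem 3.3 (Strong Duality).** *Let $h$ be a weak multiplier of order $r$ at $x_0\in\Omega$. Then:*

(i) *$x_0$ is a weakly $l$-minimal solution of (SOP), and it is $l$-minimal if $h$ is a multiplier;*

(ii) *$L(x_0,h')\le^lL(x_0,h)$ for every $h'\in\mathcal L_+^r$;*

(iii) *$L(x_0,h)$ is a weakly $l$-maximal value of $(SOP_r^*)$.*

*Proof.* (i) Let $x\in\Omega$ and $F(x)\ll^lF(x_0)$. By Lemma 3.2, $L(x,h)\ll^lL(x_0,h)$. Therefore
$$F(x_0)\sim^lL(x_0,h)\ll^lL(x,h)\le^lF(x).$$
The same argument with $\le^l$ proves the second assertion.

(ii) This follows from Lemma 3.2 and $L(x_0,h)\sim^lF(x_0)$.

(iii) Let $(x',h')$ be a feasible pair with $L(x_0,h)\ll^lL(x',h')$. By (ii), $L(x_0,h')\ll^lL(x',h')$. Feasibility of the pair gives $L(x',h')\ll^lL(x_0,h')\le^lL(x_0,h)$. □

Thus $(x_0,h)$ is a saddle point of $L$. The following example shows that order one is not always enough.

**Example 3.4.** Let $K=\mathbb R^2_+$, $e=(1,1)$, $C=\mathbb R_+$ and $A=\{y\in\mathbb R_+^2:y_1y_2\ge1\}$. Then $A+v\le^lA$ if and only if $v\in-K$, and $A+v\ll^lA$ if and only if $v\in-K\setminus\{0\}$. On $X=[0,1]^2$ put
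$$F(s,u)=A+(-s,u),\qquad G(s,u)=\{s^2-\sqrt u\}.$$
The problem is convex and $(0,1)$ is a Slater point. The point $x_0=(0,0)$ is $l$-minimal, since it is the only feasible point with $u=0$.

Let $h(z)=z\kappa$ with $\kappa\in K$. If $\kappa_2=0$, then $L((s,0),h)\ll^lA$ for small $s>0$. If $\kappa_2>0$, then $L((0,u),h)\ll^lA$ for small $u>0$. Since $L(x_0,h)=A$, no weak multiplier of order one exists.

For $h_1=0$ and $h_2(z)=ze$, however,
$$L((s,u),h)=A+(-s,u)+\max\{0,s^2-\sqrt u\}\,e.$$
This set contains $A$ only if $s=u=0$. So $(h_1,h_2)$ is a multiplier of order two.

## 4 A Lagrange Multiplier Rule

Throughout this section, **(SOP) is convex, $x_0$ is a weakly $l$-minimal solution, and $A=F(x_0)$ has a weakly minimal point.** In particular, $A$ is admissible. We fix $z_0\in G(x_0)\cap-C$ and set

$$M=\{(t,z)\in\mathbb R\times Z:\ A+te\subset F(x)+K\text{ and } z\in G(x)+C\text{ for some } x\in X\}.$$

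The set $M$ is convex. This follows from the convexity of $F$ and $G$, on writing each $a\in A$ as $\lambda a+(1-\lambda)a$. Also, $M$ contains $\{0\}\times G(x_0)$ and $\mathbb R_+\times C$. By Remark 2.1,

$$(t,z)\in M\text{ and } z\in-C\quad\text{imply}\quad t\ge0.\tag{4.1}$$

**Lemma 4.1.**

(i) *If $A$ is hyperbolic and $x\in X$, there is $t\in\mathbb R$ such that $(t,\frac12(z+z_0))\in M$ for all $z\in G(x)$.*

(ii) *Let $\bar x$ be a Slater point. Assume that $A$ is hyperbolic, or that $A+te\subset F(\bar x)+K$ for some $t\in\mathbb R$. Then there is $\psi_0\in C^+$ such that*
$$t+\psi_0(z)\ge0\quad\text{for all }(t,z)\in M.\tag{4.2}$$

*Proof.* (i) Apply Lemma 2.3(iv) with $y\in F(x)$. The point $\frac12(x_0+x)$ then satisfies both conditions in the definition of $M$.

(ii) Under either assumption, $M$ contains a point $(\bar t,\bar z)$ with $\bar z\in-\operatorname{int}C$. In the hyperbolic case this follows from (i).

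By (4.1), $M$ does not meet the open convex cone $(-\infty,0)\times(-\operatorname{int}C)$. Hence there is a continuous linear functional $\mu t+\psi_0(z)$ which is nonnegative on $M$ and negative on this cone. Since $\mathbb R_+\times C\subset M$, we have $\mu\ge0$ and $\psi_0\in C^+$. If $\mu=0$, then $\psi_0(\bar z)$ would be both nonnegative and negative. So we may take $\mu=1$. □

Inequality (4.2) rules out improvements of the Lagrangian by a fixed margin. To rule out the remaining improvements, we must control the points of $M$ where equality holds.

**Lemma 4.2.** *Let $C$ be polyhedral and $m=\dim Z$. Let $P\subset\mathbb R\times Z$ be a convex cone containing $\{0\}\times C$, and let $\psi_0\in C^+$ satisfy $t+\psi_0(z)\ge0$ on $P$. Then there are $\psi_1,\dots,\psi_m\in C^+$ such that*
$$(t,z)\in P\ \text{ and }\ t+\max_{0\le j\le m}\psi_j(z)\le0\quad\text{imply}\quad-(t,z)\in P.$$

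*Proof.* Let $c_1,\dots,c_q$ generate $C$, and put $Q_0=\{z:(-\psi_0(z),z)\in P\}$. We construct convex cones $Q_0\supset Q_1\supset\dots\supset Q_m$ and functionals $\psi_j\in C^+$ such that
$$\psi_j(c_i)=0\quad\text{implies}\quad c_i\in Q_j.\tag{4.3}$$
This holds for $j=0$.

Suppose that it holds for $j-1$. If $Q_{j-1}$ is a linear subspace, let $\theta_j=0$. Otherwise $0$ is not a relative interior point of $Q_{j-1}$, and we choose a linear functional $\theta_j$ which is nonnegative and not identically zero on $Q_{j-1}$. Put
$$Q_j=Q_{j-1}\cap\ker\theta_j,\qquad\psi_j=\psi_{j-1}+\theta_j.$$
After multiplying $\theta_j$ by a small positive number, we have $\psi_j(c_i)>0$ whenever $\psi_{j-1}(c_i)>0$. Each remaining generator lies in $Q_{j-1}$, so it satisfies $\psi_j(c_i)=\theta_j(c_i)\ge0$, with equality only if $c_i\in Q_j$. Thus $\psi_j\in C^+$ and (4.3) holds.

The dimension of the span of $Q_j$ drops at every step until a subspace is reached. Consequently $Q_m$ is a subspace.

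Now let $(t,z)\in P$ satisfy $t+\psi_j(z)\le0$ for all $j$. Then $t+\psi_0(z)=0$ and $z\in Q_0$. If $z\in Q_{j-1}$ and $t+\psi_{j-1}(z)=0$, then
$$0\le\theta_j(z)=t+\psi_j(z)\le0,$$
so $z\in Q_j$ and $t+\psi_j(z)=0$. By induction, $z\in Q_m$. Hence $-z\in Q_m\subset Q_0$, which means that $-(t,z)\in P$. □

**Theorem 4.3 (Multiplier Rule).** *In the setting of this section, let $C$ be polyhedral, let $m=\dim Z$, and let $G$ have $C$-compact values. The following statements are equivalent:*

(i) *there is a weak multiplier of some order at $x_0$;*

(ii) *the problem is calm at $x_0$, that is, there is $\rho>0$ such that $t\ge-\rho\|z\|$ for all $(t,z)\in M$;*

(iii) *there are $\psi_0,\dots,\psi_m\in C^+$ such that $h=(\psi_0(\cdot)e,\dots,\psi_m(\cdot)e)$ is a weak multiplier of order $m+1$ at $x_0$.*

*If these statements hold, $x_0$ is $l$-minimal and $A+K$ is closed, then $h$ in* (iii) *can be chosen to be a multiplier.*

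*Proof.* It is clear that (iii) implies (i).

Assume (i), with weak multiplier $h$. Since $Z$ is finite dimensional and $e\in\operatorname{int}K$, there is $\rho>0$ with $\rho\|z\|e-h_j(z)\in K$ for all $z$ and $j$. Let $(t,z)\in M$, let $x$ be a corresponding point of $X$, and take $z'\in G(x)\cap(z-C)$. Then $\rho\|z\|e-h_j(z')\in K$ for all $j$, so
$$A+(t+\rho\|z\|)e\subset F(x)+\rho\|z\|e+K\subset L(x,h).$$
If $t+\rho\|z\|<0$, then $L(x,h)\ll^lA\sim^lL(x_0,h)$, contrary to Remark 2.1. This proves (ii).

Assume (ii). Separate $M$ from the open convex cone $\{(t,z):t<-\rho\|z\|\}$, which contains $(-1,0)$. We obtain $\psi_0$ satisfying (4.2), and $\psi_0\in C^+$ because $\{0\}\times C\subset M$. Apply Lemma 4.2 to $P=\bigcup_{\alpha>0}\alpha M$, and put $p=\max_j\psi_j$.

The function $p$ is continuous and $C$-increasing, so it attains a minimum $g(x)$ on each $G(x)$. By (3.2),
$$L(x,h)=F(x)+g(x)e+K.$$
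We have $p\ge\psi_0\ge0$ on $G(x_0)$ and $p(z_0)\le0$. Thus $g(x_0)=0$ and $L(x_0,h)=A+K$.

We claim that, whenever $L(x,h)\le^lA$, there are $x''\in\Omega$ and $\lambda\in(0,1)$ such that
$$\lambda L(x,h)+(1-\lambda)A\subset F(x'')+K.\tag{4.4}$$

Indeed, let $t=-g(x)$ and choose $z\in G(x)$ with $p(z)=g(x)$. Then $(t,z)\in M$ and $t+p(z)=0$. By Lemma 4.2, $-\varepsilon(t,z)\in M$ for some $\varepsilon>0$. So there is $x'\in X$ with
$$A-\varepsilon te\subset F(x')+K,\qquad-\varepsilon z\in G(x')+C.$$
Put $\lambda=\varepsilon/(1+\varepsilon)$ and $x''=\lambda x+(1-\lambda)x'$. Since $\lambda=(1-\lambda)\varepsilon$, convexity of $G$ gives $0\in G(x'')+C$, that is, $x''\in\Omega$. Likewise,
$$\lambda L(x,h)+(1-\lambda)A\subset\lambda(F(x)-te)+(1-\lambda)(F(x')+\varepsilon te)+K\subset F(x'')+K.$$
This proves the claim.

Suppose now that $L(x,h)\ll^lA$. Writing $a=\lambda a+(1-\lambda)a$ and using (4.4), we get $F(x'')\ll^lA$. This contradicts Remark 2.1, and (iii) follows.

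Finally, let $x_0$ be $l$-minimal, let $A+K$ be closed, and suppose that $L(x,h)\le^lA$. By (4.4), $F(x'')\le^lA$, and hence $F(x'')\subset A+K$. Therefore
$$\lambda b+(1-\lambda)A\subset A+K\quad\text{for every } b\in L(x,h).$$
It follows that $\varphi(b)\ge\sigma_A(\varphi)$ for all $\varphi\in D(A)$. By (S), $b\in A+K$. So $L(x,h)\sim^lA$, and $h$ is a multiplier. □

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\bar x$ be a Slater point. Statements* (i)–(iii) *hold in each of the following cases:*

(a) *$F(x_0)$ is hyperbolic, for instance $K$-bounded;*

(b) *$F(x_0)+te\subset F(\bar x)+K$ for some $t\in\mathbb R$.*

*Proof.* Lemma 4.1(ii) gives (4.2), which implies calmness. □

For tight values, the functional $\psi_0$ alone is enough.

**Theorem 4.5.** *In the setting of this section, assume that there is a Slater point and that $A$ is tight. No further condition is imposed on $Z$, $C$ or $G$. Then there is $\psi_0\in C^+$ such that $h=\psi_0(\cdot)e$ is a weak multiplier of order one and*
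$$0\in(h\circ G)(x_0)\subset K.$$
*If $A+K$ is a closed half-space, then $h$ is a multiplier.*

*Proof.* By Lemma 2.3(i), $A$ is hyperbolic, so there is $\psi_0\in C^+$ satisfying (4.2). We have $\psi_0\ge0$ on $G(x_0)$ and $\psi_0(z_0)=0$. This gives the stated inclusions and $L(x_0,h)=A+K$.

Let $x\in X$. By Lemma 4.1(i) and (4.2), $g(x)=\inf\psi_0(G(x))$ is finite. If $L(x,h)\ll^lA$, then $F(x)+g(x)e\ll^lA$. Lemma 2.3(iii) gives $\varepsilon>0$ with
$$A-(g(x)+\varepsilon)e\subset F(x)+K.$$
By (4.2), $\psi_0(z)\ge g(x)+\varepsilon$ for all $z\in G(x)$, contrary to the definition of $g(x)$. So $h$ is a weak multiplier.

Let $A+K$ be a closed half-space, and suppose that $L(x,h)\le^lA$. The set $L(x,h)$ is a nested union of convex sets, so it is convex. If it had a point $b\notin A+K$, it would contain the half-space $\frac12b+\frac12(A+K)$, whose interior contains $A$. This would give $L(x,h)\ll^lA$, which has been excluded. Hence $L(x,h)\sim^lA$. □

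By Lemma 2.3(ii), Theorem 4.5 contains [9, Theorem 4.2], which corresponds to $S=\{y_0\}$ and $P=K$.

**Remark 4.6.** The compactness assumption on $G$ cannot be omitted from Theorem 4.3 or Corollary 4.4. In Example 3.4, replace the constraint map by
$$G(s,u)=(-u,\infty)\ \text{ if } s>0,\qquad G(0,u)=[-u,\infty).$$
The problem is still convex, it has a Slater point, and $x_0=(0,0)$ is $l$-minimal with a $K$-bounded value. The set $A$ lies in the interior of $F(1,0)$, and $G(1,0)$ contains arbitrarily small positive numbers. Hence $L((1,0),h)\ll^lA=L(x_0,h)$ for every tuple $h$.

## 5 The Least Order of a Multiplier

We keep $Y$, $K$, $Z$ and $C$ fixed. A *test problem* is a convex problem (SOP) which has a Slater point and whose map $G$ has $C$-compact values.

For an admissible set $A$, let $\nu_w(A)$ be the least $r$ such that every test problem has a weak multiplier of order $r$ at each weakly $l$-minimal solution $x_0$ with $F(x_0)=A$. Define $\nu(A)$ in the same way, using multipliers and $l$-minimal solutions. If no such $r$ exists, the number is $\infty$.

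The lower bounds are obtained in two steps. The first concerns only the constraint space. It uses Mirkil's theorem [16]: *a closed convex cone in a finite dimensional space is polyhedral if all its linear images in $\mathbb R^2$ are closed.*

**Lemma 5.1.** *Let $Z_0$ be a finite dimensional subspace of $Z$ which meets $\operatorname{int}C$, let $C_0=C\cap Z_0$, and let $r\ge1$. Assume that $r=\dim Z_0$ or that $C_0$ is not polyhedral. Then there is a compact convex set $N\subset\mathbb R\times\mathbb R_+\times Z_0$, containing $0$, with the following properties:*

(a) *$s>0$ for every $(t,s,z)\in N\setminus\{0\}$, and $z\in-\operatorname{int}C$ for some $(t,s,z)\in N$;*

(b) *$t>0$ for every $(t,s,z)\in N\setminus\{0\}$ with $z\in-C$;*

(c) *for all $\psi_1,\dots,\psi_r\in C_0^+$ and $\rho>0$, there is $(t,s,z)\in N$ such that $z\ne0$, $s\ge\rho\|z\|$ and $t+\psi_j(z)\le0$ for every $j$.*

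*Proof.* We first find $\chi\in C_0^+$ and a closed convex set $T\subset Z_0$ such that:

(T1) $0$ is an extreme point of $T$;

(T2) $T\cap(-C_0)\cap\ker\chi=\{0\}$;

(T3) for all $\psi_1,\dots,\psi_r\in C_0^+$ there is $v\neq0$ such that either $(\psi_j-\chi)(v)<0$ for every $j$, or $v\in T$ and $(\psi_j-\chi)(v)\le0$ for every $j$.

*Case 1: $r=\dim Z_0$.* Identify $Z_0$ with $\mathbb R^r$. Since $C_0$ is closed and pointed, we can choose $\chi$ positive on $C_0\setminus\{0\}$, and this ensures (T2). Define successively
$$q_1(v)=v_1,\qquad q_{i+1}(v)=v_{i+1}+\sqrt{q_i(v)},$$
where $q_{i+1}$ is defined on the set on which $q_1,\dots,q_i$ are nonnegative. These functions are continuous and concave. So $T=\{v:q_1(v)\ge0,\dots,q_r(v)\ge0\}$ is closed and convex.

The first nonzero coordinate of any point of $T\setminus\{0\}$ is positive, which proves (T1). Conversely, let $v_i>0$ be the first nonzero coordinate of $v$. Then $q_k(\tau v)=0$ for $k<i$ and $q_i(\tau v)=\tau v_i$. By induction, $q_k(\tau v)\ge\tau$ for $k>i$ and small $\tau>0$. Hence every line through $0$ contains a nonzero point of $T$.

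If the $r$ functionals $\psi_j-\chi$ are linearly independent, they all take the value $-1$ at some point. Otherwise they all vanish on some line through $0$. In both cases (T3) holds.

*Case 2: $C_0$ is not polyhedral.* By Mirkil's theorem, there are a linear map $\pi:Z_0\to\mathbb R^2$ and a point $b\in\operatorname{cl}\pi(-C_0)\setminus\pi(-C_0)$. In particular, $b\ne0$. Put $\chi=0$ and
$$T=\{v\in Z_0:\pi(v)=\alpha b\text{ for some }\alpha\ge\|v\|^2\}.$$
The number $\alpha$ depends linearly on $v$ and is positive on $T\setminus\{0\}$. Thus $T$ is closed and convex, and (T1) holds. Since $b\notin\pi(-C_0)$, (T2) holds as well.

The polyhedral cone $\{v:\psi_j(v)\le0\text{ for all } j\}$ contains $-C_0$. Its image under $\pi$ is closed, and so contains $b$. Take $v$ in this cone with $\pi(v)=b$. A small positive multiple of $v$ lies in $T$, which proves (T3).

In both cases, define
$$N=\operatorname{conv}\Big\{\big(d(v,T)^2-\chi(v),\ \sqrt{\|v\|},\ v\big):v\in Z_0,\ \|v\|\le1\Big\},$$
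where $d(v,T)$ is the distance from $v$ to $T$. This set is compact and satisfies (a).

To prove (b), write $(t,s,z)\in N$ as a convex combination, with weights $\mu_i>0$, of the points associated with vectors $v^i$. Then
$$t=\sum_i\mu_i\,d(v^i,T)^2-\chi(z).$$
If $z\in-C$ and $t\le0$, then all $v^i$ belong to $T$ and $\chi(z)=0$. By (T2), $z=0$. By (T1), every $v^i$ is zero, so $(t,s,z)=0$.

To prove (c), take $v$ from (T3) and consider the point of $N$ associated with $z=\tau v$, for small $\tau>0$. We have $s=\sqrt{\|z\|}\ge\rho\|z\|$ and
$$t+\psi_j(z)=d(\tau v,T)^2+\tau(\psi_j-\chi)(v).$$
Under the first alternative of (T3), this is negative because $d(\tau v,T)\le\tau\|v\|$. Under the second, it is nonpositive because $\tau v\in T$. □

The second step attaches to $N$ an objective map with a prescribed optimal value.

**Lemma 5.2.** *Let $Z_0$ and $r$ be as in Lemma 5.1. Let $A$ be admissible and let $(\varphi_n)$ be a sequence in $D(A)$. Put $\bar A=\operatorname{cl}(A+K)$, $\sigma_n=\sigma_A(\varphi_n)$ and*
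$$B_\beta=\{y\in\bar A-\beta e:\ \varphi_n(y)\ge\sigma_n-\beta/n\text{ for all } n\},\qquad\beta>0.$$
*There is a test problem with single-valued $G$, and an $l$-minimal solution $x_0$ with $F(x_0)=A$ and $G(x_0)=\{0\}$, such that for every $h\in\mathcal L_+^r$*
$$B_\beta\subset L(x,h)\quad\text{for some } x\in X\text{ and }\beta>0.$$

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The formula $\varphi(y)=\lim_{\mathcal U}\varphi_n(y)$ defines a linear functional which is nonnegative on $K$. Let $\Delta$ be the convex set of sequences $\delta\in[0,1]^{\mathbb N}$ with $\lim_{\mathcal U}\delta_n=0$. Put
$$X=\{(t,s,z,w):(t,s,z)\in N,\ w\in s\Delta\},\qquad x_0=0,\qquad G(t,s,z,w)=\{z\}.$$
The set $X$ is convex. By property (a), $x_0$ is an extreme point of $X$ and there is a Slater point.

Define $F(x_0)=A$ and, for $x=(t,s,z,w)\neq x_0$,
$$F(x)=\{y\in\bar A+(t-s)e:\ \varphi_n(y)\ge\sigma_n+t-w_n\text{ for all } n\}.\tag{5.1}$$
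This set contains $A+te$, and $F(x)+K=F(x)$. Formula (5.1), used on all of $X$, defines a map with convex graph whose value at $x_0$ is $\bar A$. Since $x_0$ is an extreme point, $A\subset\bar A$ and $A+K$ is convex, the problem remains convex when that value is replaced by $A$.

Let $x\ne x_0$ be feasible. By property (b), $t>0$. The inclusion $A\subset F(x)$ would give $w_n\ge t$ for all $n$, whereas $\lim_{\mathcal U}w_n=0$. So $F(x)\le^lA$ fails, and $x_0$ is $l$-minimal.

Let $h\in\mathcal L_+^r$, and let $\psi_j\in C_0^+$ be the restriction of $\varphi\circ h_j$ to $Z_0$. Since $Z_0$ is finite dimensional, the sequence
$$\varepsilon_n=\frac1n+\max_j\ \max_{z\in Z_0,\ \|z\|\le1}|\varphi_n(h_j(z))-\psi_j(z)|$$
is bounded and tends to $0$ along $\mathcal U$. Hence there are $\delta\in\Delta$ and $\rho\ge1$ such that
$$\varepsilon_n\le\rho\delta_n\quad\text{for all } n.\tag{5.2}$$
Increasing $\rho$ if necessary, we also have
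$$(\rho\|z\|+\psi_j(z))e-h_j(z)\in K\quad\text{for all } z\in Z_0\text{ and all } j.\tag{5.3}$$

By property (c), there is $(t,s,z)\in N$ with $\beta=\|z\|>0$, $s\ge2\rho\beta$ and $t+\psi_j(z)\le0$ for every $j$. Put $x=(t,s,z,s\delta)$, and let $y\in B_\beta$. By (5.3),
$$y-h_j(z)\in\bar A-(\beta+\rho\beta+\psi_j(z))e\subset\bar A+(t-s)e.$$
By (5.2),
$$\varphi_n(y-h_j(z))\ge\sigma_n-\psi_j(z)-\beta\varepsilon_n\ge\sigma_n+t-s\delta_n\quad\text{for all } n.$$
Thus $y\in F(x)+h_j(z)$ for every $j$, and so $y\in L(x,h)$. □

**Theorem 5.3 (Least Order).** *For every admissible set $A$,*
$$\nu_w(A)=\begin{cases}1&\text{if } A\text{ is tight},\\ \dim Z+1&\text{if } A\text{ is hyperbolic and not tight, and } C\text{ is polyhedral},\\ \infty&\text{otherwise}.\end{cases}$$
*If, in addition, $A+K$ is closed, then*
$$\nu(A)=\begin{cases}1&\text{if } A+K\text{ is a half-space},\\ \dim Z+1&\text{if } A\text{ is hyperbolic, } A+K\text{ is not a half-space, and } C\text{ is polyhedral},\\ \infty&\text{otherwise}.\end{cases}$$

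*Proof.* A closed half-space is tight, by Lemma 2.3(ii). The upper bounds therefore follow from Theorem 4.5, Theorem 4.3 and Corollary 4.4.

We turn to the lower bounds. In every problem used below, $G(x_0)=\{0\}$, so $L(x_0,h)=A+K$ for all $h$.

Suppose first that $A$ is not hyperbolic. Choose $a_0\in A$ and $c\in\operatorname{int}C$. On $X=[0,\frac12]^2$ define
$$F(s,u)=(1-s)A+sa_0-ue,\qquad G(s,u)=\{(u^2-s)c\}.$$
This is a test problem, with Slater point $(\frac12,0)$. Every feasible point other than $x_0=(0,0)$ has $s>0$. If such a point satisfied $F(s,u)\le^lA$, we would get
$$\sigma_A(\varphi)\ge\varphi(a_0)-u/s\quad\text{for all }\varphi\in D(A),$$
and $A$ would be hyperbolic. So $x_0$ is $l$-minimal.

Given any tuple $h$, choose $\rho>0$ with $\rho e-h_j(c)\in K$ for all $j$. Then $L((0,u),h)\supset A-(u-\rho u^2)e$. Thus $L((0,u),h)\ll^lA$ for small $u>0$, and $h$ is not a weak multiplier. Both numbers are therefore infinite.

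For the remaining cases, we choose $Z_0$ and $r$ as follows:

- if $C$ is polyhedral, take $Z_0=Z$ and $r=\dim Z$;
- if $Z$ is finite dimensional and $C$ is not polyhedral, take $Z_0=Z$ and any $r$;
- if $Z$ is infinite dimensional, take any $r$ and an $r$-dimensional subspace $Z_0$ which meets $\operatorname{int}C$.

Lemma 5.1 applies to each choice. It is enough to show that order $r$ does not suffice.

Suppose that $A$ is not tight, and apply Lemma 5.2 to a sequence $(\varphi_n)$ which violates tightness. For $a\in A$ and $\beta>0$, the number
$$\theta=\min\Big\{\beta,\ \inf_n\big(\varphi_n(a)-\sigma_n+\beta/n\big)\Big\}$$
is positive, because the terms of the infimum are positive and have a positive lower limit. Since $a-\theta e\in B_\beta$, we obtain $B_\beta\ll^lA$. So for every $h\in\mathcal L_+^r$ there is $x$ with $L(x,h)\ll^lA$. By Remark 2.1, $\nu_w(A)>r$.

Finally, suppose that $A+K$ is closed and is not a half-space. Apply Lemma 5.2 to a constant sequence $\varphi_n=\varphi\in D(A)$. With $H=\{y:\varphi(y)\ge\sigma_A(\varphi)\}$, we have
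$$B_\beta=(A+K-\beta e)\cap H.$$
This set is a neighbourhood of $A+K$ relative to $H$. If it were equal to $A+K$, then $A+K$ would be open and closed in the connected set $H$, and hence equal to $H$. So $B_\beta$ contains $A+K$ strictly. For every $h\in\mathcal L_+^r$, some $L(x,h)$ therefore contains $A+K$ strictly. Thus $\nu(A)>r$. □

**Remark 5.4.** Let $Y$ and $Z$ be finite dimensional and let $A+K$ be closed. Then all the lower bounds are realized by problems in which $X$ is a compact convex set of dimension at most $\dim Z+2$, $G$ is single-valued and continuous, and $x\mapsto F(x)+K$ has a closed graph.

This is clear for the problem on $[0,\frac12]^2$. In Lemma 5.2, we may assume that $\varphi_n\to\varphi$, since a subsequence of a sequence violating tightness still violates it. Replace $\Delta$ by the single sequence $\delta_n=\gamma(1/n+\|\varphi_n-\varphi\|)$, where $\gamma>0$ is small. Inequality (5.2) still holds for large $\rho$, and $X$ can be identified with $N$.

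For the usual orders, the result takes a simple form.

**Corollary 5.5.** *Let $K=\mathbb R^d_+$ and $C=\mathbb R_+^m$, and let $A$ be admissible and bounded below.*

(i) *If every nonnegative linear functional attains its infimum on $A$, then $\nu_w(A)=1$. Otherwise $\nu_w(A)=m+1$.*

(ii) *If $d\ge2$ and $A+K$ is closed, then $\nu(A)=m+1$. This includes the case of a singleton.*

*Proof.* The set $A$ is hyperbolic, and $A+K$ is not a half-space when $d\ge2$. This gives (ii).

For (i), we show that attainment is equivalent to tightness. Constant sequences show that it is necessary. Conversely, $\sigma_A$ is finite, concave and upper semicontinuous on the simplex $W$. A concave function which is finite on a simplex is lower semicontinuous relative to it [17, Theorem 10.2], so $\sigma_A$ is continuous on $W$. Given a sequence in $W$, take a convergent subsequence and a point $a\in A$ which minimizes its limit. This point satisfies Definition 2.2(ii). □

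To summarize, for convex problems with a Slater point and $C$-compact constraint values, the number of linear multipliers needed in the worst case is determined by the optimal value and the constraint cone. We have not treated values without weakly minimal points, nor the weaker convexity assumptions of [10, 13, 18]. It would be interesting to know the corresponding numbers in those settings.

## References

[1] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[2] J.V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.* 29 (1991) 493–497.

[3] H.W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, *J. Optim. Theory Appl.* 54 (1987) 489–501.

[4] G.P. Crespi, M. Rocca, C. Schrage, Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292, 2014.

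[5] D. Dörfler, A. Löhne, Convex sets approximable as the sum of a compact set and a cone, arXiv:2401.09026, 2024.

[6] F. García-Castaño, M.A. Melguizo Padial, Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed processes, *J. Optim. Theory Appl.* 192 (2022) 1052–1066.

[7] A.H. Hamel, A. Löhne, Lagrange duality in set optimization, *J. Optim. Theory Appl.* 161 (2014) 368–397.

[8] Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957, 2026.

[9] E. Hernández, L. Rodríguez-Marín, Duality in set optimization with set-valued maps, *Pacific J. Optim.* 3 (2007) 245–255.

[10] E. Hernández, L. Rodríguez-Marín, Lagrangian duality in set-valued optimization, *J. Optim. Theory Appl.* 134 (2007) 119–134.

[11] E. Hernández, L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, *J. Math. Anal. Appl.* 325 (2007) 1–18.

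[12] D. Kuroiwa, On set-valued optimization, *Nonlinear Anal.* 47 (2001) 1395–1400.

[13] C.S. Lalitha, M. Dhingra, Approximate Lagrangian duality and saddle point optimality in set optimization, *RAIRO Oper. Res.* 51 (2017) 819–831.

[14] D.T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems 319, Springer-Verlag, Berlin, 1989.

[15] J.E. Martínez-Legaz, I. Singer, Lexicographical separation in $\mathbb R^n$, *Linear Algebra Appl.* 90 (1987) 147–163.

[16] H. Mirkil, New characterizations of polyhedral cones, *Canad. J. Math.* 9 (1957) 1–4.

[17] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[18] C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization, arXiv:1612.00255, 2016.
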